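# Intervention Cardinality Beyond Vertex Connectivity in Linear Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Canceling paths can hide a causal edge. Mazaheri, Zhang and Uhler recover a linear causal model whose coefficients are bounded away from zero by blocking these paths. They use $\mathcal O(n^2)$ sufficiently strong interventions on up to $\kappa+1$ of the $n$ variables, where $\kappa$ is the largest vertex connectivity of a non-adjacent pair. Even sparse graphs can have $\kappa=n-2$. We show that indirect paths can be subtracted instead of blocked. For linear Gaussian models under the same assumptions, with bounded noise variances, $\mathcal O(n^2)$ interventions on $\min\{\kappa,\ \mathrm{tw},\ 4d\log_2(2n/d)\}+1$ variables suffice, where $\mathrm{tw}$ is the treewidth and $d$ is the degeneracy. The sample size needs no upper bound on the coefficients. For algorithms that use fixed intervention values and must not discard true edges, we determine the smallest cardinality that allows such a guarantee on every graph. In this sense the treewidth bound is exactly optimal in the worst case, and the degeneracy bound is optimal up to a constant for $d\ge2$. A second algorithm attains the same upper bounds on cardinality from approximate means alone. It may use more interventions, but it allows confounding and random coefficients.

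## 1. Introduction

**Causal Discovery by Intervention** A structural causal model describes a system by a directed acyclic graph (DAG) $\mathcal G$ on $n$ variables. Most methods for learning $\mathcal G$ assume that the effects of different paths do not cancel. Mazaheri et al. (2025) ask only that every coefficient of a linear model exceed $\lambda$ in absolute value, which they call $\lambda$-strong intervention-adjacency (IA) faithfulness. They pair it with $\gamma$-significant interventions, which move a variable more than $\gamma$ from its mean.

Their main theorem recovers $\mathcal G$ from $\mathcal O(n^2)$ interventions on up to $\kappa+1$ nodes. Mazaheri et al. (2026) extend it to nonparametric models, with the same cardinality. We follow the latter paper in taking $\kappa$ to be the largest size of a minimum vertex cut between non-adjacent vertices.

**Motivation** Interventions on many variables are hard to perform, and two hubs are enough to make $\kappa$ large. If all effects were known *exactly*, single-node interventions would identify a linear model (Eberhardt et al., 2010; Hyttinen et al., 2012). That calculation inverts a matrix, and large coefficients amplify its errors without limit. The guarantee of Mazaheri et al. (2025) only needs changes of size $\lambda\gamma$ to be detected, however large the coefficients are. We ask what cardinality is needed for a guarantee of this uniform kind.

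Consider $p$ paths $s\to u_i\to t$ with effects $c_i$, and a possible edge $s\to t$ with coefficient $\alpha$. A cut has $p$ vertices. The total effect of $s$ on $t$ is $W_\emptyset=\alpha+\sum_i c_i$, and the effect with $u_i$ held fixed is $W_i=W_\emptyset-c_i$. Hence

$$\alpha=\sum_{i=1}^p W_i-(p-1)W_\emptyset .$$

Two-node interventions suffice, and the error of this formula does not depend on the $c_i$. We develop such formulas for general graphs and find their limits.

### 1.1. Contributions

In Section 3, we define the *visibility* $\rho_k(\mathcal G)$, which measures how well other paths can hide a direct effect from all interventions on $k$ nodes. Bounding it gives our main result.

**Theorem 1.1 (informal).** *Consider a $\lambda$-strong IA faithful linear Gaussian model with $\gamma$-significant interventions and noise variances at most $\sigma^2$. If its graph has treewidth $\mathrm{tw}$ and is $d$-degenerate, the graph can be recovered with high probability from $\mathcal O(n^2)$ interventions on up to*

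$$k=\min\{\kappa,\ \mathrm{tw},\ \lfloor4d\log_2(2n/d)\rfloor\}+1$$

*nodes. The sample size does not depend on how large the coefficients are. It is polynomial in $n$ and $\sigma/(\lambda\gamma)$ for the first two bounds, and for the third when $d$ is fixed.*

The cardinality is thus constant for bounded treewidth and logarithmic for bounded degeneracy. In both classes $\kappa+1$ can be $n-1$.

The algorithm of Mazaheri et al. never discards a true edge, even when $k$ is too small. We call algorithms with this property *safe*.

**Theorem 1.2 (informal).** *In the same setting, with one fixed intervention value per node, a safe algorithm can learn $\mathcal G$ from a bounded number of samples at cardinality $k$ if and only if $\rho_k(\mathcal G)>0$. The worst-case cardinality is exactly $\mathrm{tw}+1$ for a given treewidth, and $\Theta(d\log(2n/d))$ for $d$-degenerate graphs with $2\le d<n$.*

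Section 5 gives the formal statements. The lower bounds apply to any use of the samples, including conditional independence tests.

The algorithm behind Theorem 1.1 uses regression. In Section 4, we obtain the same upper bounds on cardinality from changes in means alone, with possibly more interventions. Both algorithms rely on linearity and on the sizes of changes, and going below $\kappa+1$ requires finer measurements. We do not improve the nonparametric theorem of Mazaheri et al. (2026). Related works are discussed in Appendix A, and the proofs are in Appendices B–D.

## 2. Preliminaries

### 2.1. Notation

We identify the variable $V_i$ with the vertex $i\in[n]$ and use bold letters for vertex sets. Paths are directed. Treewidth, degeneracy and neighbors refer to the undirected skeleton. A graph is *$d$-degenerate* if some ordering of its vertices, not necessarily causal, gives each vertex at most $d$ earlier neighbors. We take $1\le d<n$ and $k\ge1$.

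Write $\mathcal G+st$ for $\mathcal G$ with the edge $s\to t$ included. When this graph is acyclic, $\mathbf{ME}(s,t)$ is the set of *mediators*, the interior vertices of its $s$–$t$ paths. If $s$ and $t$ are also non-adjacent in $\mathcal G$, we call $(s,t)$ a *missing pair*. Its connectivity is the least number of mediators that meet every $s$–$t$ path of $\mathcal G$. The largest connectivity of a missing pair is $\kappa$, or $0$ if there is no such pair. The *$k$-robust transitive closure* adds to $\mathcal G$ the missing pairs of connectivity at least $k$.

For edge weights $w$ and a set $\mathbf C$ that excludes $s$ and $t$, let

$$W^w_{\mathbf C}(s,t)=\sum_{\substack{P\text{ an }s\text{–}t\text{ path}\\ P\cap\mathbf C=\emptyset}}\ \prod_{e\in P}w_e .$$

### 2.2. Models and Faithfulness

The structural equations are

$$V_j=\sum_{i\in\mathbf{PA}(j)}\alpha_{ij}V_i+N_j .$$

Each node has one fixed intervention value, which we shift to $0$. A *knockout* of $\mathbf S$ replaces the equation of each $j\in\mathbf S$ by $V_j=0$. Its cardinality is $|\mathbf S|$, and its expectation is $\mathbb E_{\mathbf S}$. We write $\mathbb E=\mathbb E_\emptyset$. The constants $\lambda,\gamma,\sigma>0$ are known.

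**Definition 2.1 (Gaussian Model).** The coefficients are constants with $|\alpha_{ij}|>\lambda$ on every edge, and $|\mathbb E[V_j]|>\gamma$ for every $j$. The $N_j$ are independent Gaussians with arbitrary means and variances $0<\sigma_j^2\le\sigma^2$.

This is the setting of Mazaheri et al. (2025), with a variance bound added so that samples can be counted. The following class is larger.

**Definition 2.2 (General Model).** Each unit draws its edge coefficients and noises from an arbitrary joint distribution with all moments finite. Every edge satisfies $|\mathbb E[\alpha_{ij}V_i]|>\lambda\gamma$.

In both classes we set $\alpha_{ij}=0$ off $\mathcal G$. We use the classical path rule in the following form.

**Lemma 2.3.** *If $s\ne t$, and $\mathbf C$ excludes $s$, $t$ and the ancestors of $s$, then*

$$\mathbb E_{\mathbf C}[V_t]-\mathbb E_{\mathbf C\cup\{s\}}[V_t]=\mathbb E\big[V_s\,W^\alpha_{\mathbf C}(s,t)\big].$$

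*Proof.* Fix a unit. Knocking out $\mathbf C$ leaves $V_s$ unchanged. Also knocking out $s$ subtracts $V_s$ at $s$. This difference propagates linearly along the paths that avoid $\mathbf C$. Now take expectations. □

## 3. Visibility

We first let an adversary choose weights that hide a unit direct effect as well as possible.

**Definition 3.1 (Visibility).** For a missing pair $(s,t)$, let

$$\rho_k(s,t)=\inf_{w:\ w_{st}=1}\ \ \max_{\mathbf C\subseteq\mathbf{ME}(s,t),\ |\mathbf C|<k}\ |W^w_{\mathbf C}(s,t)|,$$

where $w$ ranges over real weights on $\mathcal G+st$. Let $\rho_k(\mathcal G)$ be the minimum over missing pairs, or $1$ if there are none.

Setting all other weights to zero shows that $\rho_k\le1$. For lower bounds, we use identities between functions on the $s$–$t$ paths of $\mathcal G+st$. Let $y_{\mathbf C}(P)$ indicate that $P$ avoids $\mathbf C$, and let $z_e(P)$ indicate that $P$ uses the edge $e$.

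**Definition 3.2 (Certificate).** A *$k$-certificate* for $(s,t)$ is an identity

$$z_{st}=\sum_{\mathbf C\subseteq\mathbf{ME}(s,t),\ |\mathbf C|<k}a_{\mathbf C}\,y_{\mathbf C}$$

with real coefficients. Its *cost* is $\sum_{a_{\mathbf C}\ne0}\max\{1,|a_{\mathbf C}|\}$.

Multiplying by the weight of each path and summing gives, for all weights $w$,

$$w_{st}=\sum_{\mathbf C}a_{\mathbf C}\,W^w_{\mathbf C}(s,t).\tag{1}$$

A $k$-certificate of cost at most $B$ therefore implies $\rho_k(s,t)\ge1/B$.

**Theorem 3.3.** *Every missing pair of $\mathcal G$ has a $k$-certificate of cost at most $B$ in each of the following cases:*

1. *$k=\kappa+1$ and $B=1$;*
2. *$k=\mathrm{tw}+1$ and $B=2n$;*
3. *$\mathcal G$ is $d$-degenerate, $k=\lfloor4d\log_2(2n/d)\rfloor+1$, and $B=4n(2n/d)^{3+\log_2d}$.*

The second cardinality is sharp, and the third is sharp up to a constant.

**Theorem 3.4.**

1. *For $1\le b\le n-2$, some $n$-vertex DAG of treewidth $b$ has $\rho_b(\mathcal G)=0$.*
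2. *For $2\le d<n$, some $n$-vertex DAG $\mathcal G$ has a missing pair such that $\mathcal G+st$ is $d$-degenerate and $\rho_k(s,t)=0$ for all $k\le\frac d{20}\log_2(2n/d)$.*

## 4. Intervention-Only Models

In this section, a knockout of $\mathbf S$ returns only numbers $\mu_{\mathbf S}(j)$ with $|\mu_{\mathbf S}(j)-\mathbb E_{\mathbf S}[V_j]|\le\tau$. The errors may be adversarial.

### 4.1. Algorithm

The *Signed Change* algorithm keeps the two steps of the $k$-RIC algorithm of Mazaheri et al. (2025), but uses certificates in place of cuts. It takes $k$ and a cost limit $B\ge1$.

1. Draw $s\to t$ whenever $s\neq t$ and $|\mu_\emptyset(t)-\mu_{\{s\}}(t)|>\lambda\gamma/2$. Let $\mathcal H$ be the transitive closure, and number the vertices in a topological order.
2. Visit the edges $s\to t$ of $\mathcal H$ in increasing order of $t-s$. If $(s,t)$ has a $k$-certificate $a$ of cost at most $B$ in the current $\mathcal H$, delete the edge when
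$$\Big|\sum_{\mathbf C}a_{\mathbf C}\big(\mu_{\mathbf C}(t)-\mu_{\mathbf C\cup\{s\}}(t)\big)\Big|\le\lambda\gamma/2 .$$

**Theorem 4.1.** *Let $\tau\le\lambda\gamma/(4B)$. On every general model, the algorithm uses $\mathcal O(n^2B)$ knockouts of cardinality at most $k$. Its output contains $\mathcal G$ and is contained in the $k$-robust transitive closure. The output equals $\mathcal G$ if every missing pair has a $k$-certificate of cost at most $B$, and hence in each case of Theorem 3.3.*

Taking $B=1$ recovers both main theorems of Mazaheri et al. (2025). In general models, certificates are necessary even when the means are exact.

**Theorem 4.2.** *If a missing pair $(s,t)$ has no $k$-certificate, there are general models on $\mathcal G$ and $\mathcal G+st$ whose means agree under every knockout of cardinality at most $k$.*

## 5. Finite-Sample Guarantees

We now return to Gaussian models, and each experiment returns independent samples of all variables. The *Designed Regression* algorithm of Appendix C.2 does not search for certificates. It fits the equations in causal order and uses the fitted part of the model to choose at most $n$ experiments for the next equation.

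**Theorem 5.1.** *Given $k$, $r\in(0,1]$ and $\eta\in(0,1)$, Designed Regression uses $\mathcal O(n^2)$ experiments of cardinality at most $k$, each with*

$$m=\mathcal O\!\left(\Big(n+\log\frac1\eta\Big)\Big(n^4+\frac{n^2\sigma^2}{(\lambda\gamma r)^2}\Big)\right)$$

*samples. It performs $(n^k+m)\,n^{\mathcal O(1)}$ arithmetic operations. On every Gaussian model, with probability at least $1-\eta$, its output contains $\mathcal G$, and equals $\mathcal G$ if $\rho_k(\mathcal G)\ge r$.*

Theorem 1.1 follows from Theorems 3.3 and 5.1 with $r=1/B$.

For the converse, we allow any randomized, adaptive algorithm with a fixed total sample budget. It is *safe* if, on every Gaussian model, its output contains the true graph with probability at least $3/4$. It *learns* $\mathcal G$ if it outputs $\mathcal G$ with probability at least $3/4$ on every Gaussian model on $\mathcal G$. Let $k^*(\mathcal G)$ be the least $k\ge1$ for which a safe algorithm learns $\mathcal G$ using knockouts of cardinality at most $k$.

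**Theorem 5.2.** *A safe algorithm that learns $\mathcal G$ at cardinality $k$ needs a budget of at least*

$$\left(\frac{\sigma}{5(1+2\lambda)^n\,\lambda\gamma\,\rho_k(\mathcal G)}\right)^2$$

*samples. If $\rho_k(\mathcal G)=0$, no finite budget suffices.*

Combining these two theorems with Section 3 gives the formal version of Theorem 1.2.

**Corollary 5.3.** *For every DAG, $k^*(\mathcal G)=\min\{k:\rho_k(\mathcal G)>0\}$. Moreover:*

1. *The maximum of $k^*$ over DAGs of treewidth $b$ is $b+1$, for $1\le b\le n-2$.*
2. *Its maximum over $d$-degenerate DAGs lies between $\frac d{20}\log_2\frac{2n}d$ and $4d\log_2\frac{2n}d+1$, for $2\le d<n$.*
3. *If $\lambda\le1/n$, $k\ge k^*(\mathcal G)$, and $\mathcal G$ has a missing pair, the optimal budget is $1+\sigma^2/(\lambda\gamma\rho_k(\mathcal G))^2$ up to a factor polynomial in $n$.*

The lower bound in part 2 also holds for algorithms that are only required to learn all $d$-degenerate graphs, because both graphs in Theorem 3.4(2) are $d$-degenerate.

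## 6. Conclusion

In linear models, an intervention does not have to block every indirect path at once. Visibility determines the cardinality needed for safe recovery that is uniform over the coefficients, and this cardinality can be far below the vertex connectivity.

Several questions remain. We have not optimized the powers of $n$ in the sample size, and our experiment selection takes time exponential in $k$. Our Gaussian lower bounds use large coefficients, so they do not apply when a bound on the coefficients is known. Finally, planar graphs are $5$-degenerate and so need only logarithmic cardinality. We do not know whether a constant suffices.

## A. Related Works

**Interventions in Causal Discovery** Our assumptions, the two-step pruning scheme and the robust transitive closure come from Mazaheri et al. (2025; 2026). Kocaoglu et al. (2017) and Bello & Honorio (2018) also learn ancestral relations before resolving direct edges. Shanmugam et al. (2015) use small interventions to orient a known skeleton. Eberhardt et al. (2010) and Hyttinen et al. (2012) combine experiments through linear equations whose coefficients are themselves measured effects. The coefficients of a certificate depend only on the graph, which is why its error is uniform.

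**Uniform Guarantees** Robins et al. (2003) showed that near-cancellation prevents uniform consistency from observational data. Theorem 5.2 is an interventional counterpart. Daskalakis et al. (2025) study sample bounds without condition numbers for observational Gaussian DAGs with equal noise variances.

**Techniques** Our treewidth identity is an instance of inclusion–exclusion by Euler characteristics (Naiman & Wynn, 1992). The partition into levels in Appendix B.1 is that of Barenboim & Elkin (2010). We select experiments with the barycentric spanners of Awerbuch & Kleinberg (2008), and our ordering step uses the invariance idea of Peters et al. (2016).

## B. Visibility Bounds

### B.1. Certificates

*Proof of Theorem 3.3.* Fix a missing pair $(s,t)$. All certificates below have integer coefficients, so their cost is their $\ell_1$ norm.

**Connectivity.** If $\mathbf C$ is a minimum cut, then $z_{st}=y_{\mathbf C}$.

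**Treewidth.** Take a tree decomposition of $\mathcal G$ with at most $n$ bags, each of size at most $\mathrm{tw}+1$. Let $T$ be the subtree of nodes whose bags contain $t$. For $p\in T$, let $\mathbf C_p$ be the set of mediators in its bag. Since $t$ is not a mediator, $|\mathbf C_p|\le\mathrm{tw}$. We claim that

$$z_{st}=\sum_{p\in V(T)}y_{\mathbf C_p}-\sum_{pp'\in E(T)}y_{\mathbf C_p\cap\mathbf C_{p'}}.\tag{2}$$

On the direct edge, the right side is $|V(T)|-|E(T)|=1$.

Any other path has a nonempty interior $\mathbf Q$ that is connected in the skeleton. The bags meeting $\mathbf Q$ therefore form a subtree. Its intersection $T'$ with $T$ is a tree, and $T'$ is nonempty because some bag contains the last edge of the path.

The intersection of two adjacent bags separates their two sides of the decomposition. So both bags meet $\mathbf Q$ exactly when their intersection does. The terms of (2) that vanish are thus exactly those indexed by the nodes and edges of $T'$. The right side is $1-(|V(T')|-|E(T')|)=0$. This proves (2), whose cost is at most $2n$.

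**Degeneracy.** Restrict $\mathcal G+st$ to $s$, $t$ and the mediators, and fix a topological order. Any $p$ vertices span at most $d(p-1)+1\le dp$ edges. Put $D=4d$. In each round, remove all vertices whose current degree is at most $D$. The *level* $\ell(v)$ is the round in which $v$ is removed.

Each round removes at least half of the remaining vertices, and removes all of them if at most $D$ remain. The number of levels is therefore $L\le\log_2(2n/d)$. Every vertex has at most $D$ neighbors at its own level or higher.

The *degree* of an expression $\sum a_{\mathbf C}y_{\mathbf C}$ is the largest $|\mathbf C|$ that occurs in it. Since $y_{\mathbf C}y_{\mathbf C'}=y_{\mathbf C\cup\mathbf C'}$, degrees are subadditive under products and $\ell_1$ norms are submultiplicative. Let $x_v$ indicate that the path visits $v$. Then $x_v=1-y_{\{v\}}$ for a mediator, and $x_s=x_t=1=y_\emptyset$.

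Let $e$ be an edge with endpoints $u,v$, in either direction, where $\ell(u)\le\ell(v)$. Consider the neighbors of $u$ that lie strictly between $u$ and $v$ in the order. Let $\mathbf C$ contain those of level at least $\ell(u)$, and let $\mathbf F$ contain the rest. Then $|\mathbf C|\le D-1$, because $v$ is another neighbor of level at least $\ell(u)$. Writing $z_{\{u,f\}}$ for the indicator of the edge between $u$ and $f$, we have

$$z_e=x_v\,y_{\mathbf C}\Big(x_u-\sum_{f\in\mathbf F}z_{\{u,f\}}\Big).\tag{3}$$

Indeed, both sides vanish unless the path visits $u$ and $v$ and avoids $\mathbf C$. On such a path, the vertex next to $u$ on the side of $v$ is either $v$ or exactly one member of $\mathbf F$.

Apply (3) recursively. Each $f\in\mathbf F$ has a lower level than $u$, so induction gives an expression for $z_e$ of degree at most $D\ell(u)+1$. For $e=st$ the factor $x_v$ equals $1$, and the degree is at most $DL\le4d\log_2(2n/d)$.

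The norms of these expressions satisfy $\|z_e\|_1\le4+2\sum_{f\in\mathbf F}\|z_{\{u,f\}}\|_1$. Unrolling this recursion charges at most $4\cdot2^j$ to each $j$-step walk from $u$ with strictly decreasing levels. Here $j<L$. Reading such walks backwards shows that there are at most $nD^j$ of them. The cost is at most

$$4n\sum_{j<L}(2D)^j\le4n(8d)^L\le4n(2n/d)^{3+\log_2d}.\qquad\square$$

### B.2. Hiding an Edge

We say that a weighted DAG with $w_{st}=1$ is *$q$-hiding* if $W^w_{\mathbf C}(s,t)=0$ whenever $|\mathbf C|<q$.

**Lemma B.1.** *For every $q\ge1$, there is a $2$-degenerate $q$-hiding DAG $\Gamma_q$ with at most $8^{q-1}$ vertices besides its source $s$ and sink $t$.*

*Proof.* We use induction on $q$. Start with a spine $v_0=s,v_1,\dots,v_q,v_{q+1}=t$. For each $i<j$, we add a *link* from $v_i$ to $v_j$. This link *covers* the indices in $[i,j]\cap[1,q]$. Let $c=c(i,j)\ge1$ be their number.

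- If $c=q$, the link is an edge of weight $1$.
- If $c<q$, the link is a fresh copy of $\Gamma_c$ with terminals $v_i,v_j$. We remove its direct edge and negate the weights of its edges into $v_j$.

By induction, the paths of a link have total weight $1$ as long as fewer than $c$ of its interior vertices are deleted. To finish the construction, multiply the weight of every edge into $v_1,\dots,v_q$ by $-1$.

*Hiding.* Let $|\mathbf C|<q$. Let $g_{ij}$ be the total weight of the paths of link $(i,j)$ that avoid $\mathbf C$, before the last sign change. Grouping paths by the spine vertices they visit gives

$$W_{\mathbf C}(s,t)=\sum_{Q\subseteq\{h\in[q]:\,v_h\notin\mathbf C\}}(-1)^{|Q|}\prod_{\substack{i<j\text{ consecutive in}\\ \{0\}\cup Q\cup\{q+1\}}}g_{ij}.$$

Call a link *broken* if its interior contains at least $c(i,j)$ members of $\mathbf C$. The interiors are disjoint from each other and from the spine. So the broken links and the deleted spine vertices account for at most $|\mathbf C|<q$ indices in total.

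Some index $h$ therefore has $v_h\notin\mathbf C$ and is covered by no broken link. Adding $h$ to $Q$ replaces a factor $g_{ij}=1$ by $g_{ih}g_{hj}=1$ and changes the sign. The terms cancel in pairs.

*Degeneracy.* The only edges within the spine are $st$, $sv_q$, $v_1t$ and, if $q\ge2$, $v_1v_q$. List $s,t,v_1,v_q$, then the rest of the spine, and then the interiors of the copies, recursively in the same way. Every vertex has at most two earlier neighbors.

*Size.* Let $n_q$ count the non-terminal vertices, so $n_1=1$. For $1\le j<q$, at most $j+3$ links cover exactly $q-j$ indices. Hence, for $q\ge2$,

$$n_q\le q+8^{q-1}\sum_{j\ge1}(j+3)8^{-j}=q+\tfrac{29}{49}\,8^{q-1}\le8^{q-1}.\qquad\square$$

**Lemma B.2.** *For all $b,q\ge1$, there is a $(3b-1)$-degenerate $bq$-hiding DAG with at most $2+b\,8^{q-1}$ vertices.*

*Proof.* Replace each non-terminal vertex of $\Gamma_q$ by a block, which is a complete DAG on $b$ vertices with all weights $-1$. The terminals remain single vertices. Replace each old edge by all edges between the corresponding blocks, with the old weight.

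A path that crosses a block visits a nonempty subset $Q$ of it and gains the factor $(-1)^{|Q|-1}$. The sum of these factors over subsets avoiding $\mathbf C$ is $1$, unless $\mathbf C$ contains the whole block, in which case it is $0$. Deleting fewer than $bq$ vertices thus acts like deleting fewer than $q$ vertices of $\Gamma_q$.

List the blocks in the order from Lemma B.1. Each vertex then has at most $2b+(b-1)$ earlier neighbors. □

*Proof of Theorem 3.4.* In both parts, $\mathcal G$ is a graph from Lemma B.2 with $st$ removed and isolated vertices added. Then $\rho_k(s,t)=0$ for all $k\le bq$.

For part 1, take $q=1$. Apart from isolated vertices, the skeleton is $K_{b+2}$ minus an edge, which has treewidth $b$.

For part 2, take $b=\lfloor(d+1)/3\rfloor$. Then $3b-1\le d$, $d/4\le b\le d/2$, and $b\le n-2$. Take $q=1+\lfloor\log_8((n-2)/b)\rfloor$, so the graph has at most $n$ vertices. We have

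$$2n/d\le3(n-2)/b<3\cdot8^q\le32^q,$$

and therefore $bq>\frac d{20}\log_2(2n/d)$. □

## C. Algorithms

### C.1. Signed Change

*Proof of Theorem 4.1.* By Lemma 2.3, the true change in step 1 is zero when $t$ is not a descendant of $s$. It exceeds $\lambda\gamma$ in absolute value when the edge $s\to t$ is the only $s$–$t$ path. The measurement error is at most $2\tau\le\lambda\gamma/2$. Step 1 therefore draws only ancestral pairs and includes the transitive reduction of $\mathcal G$. So $\mathcal H$ starts as the transitive closure of $\mathcal G$.

Suppose that $\mathcal G\subseteq\mathcal H$ when $(s,t)$ is tested. All mediators in $\mathcal H$ come after $s$ in the order. By Lemma 2.3 and (1), the tested sum is within $2\tau B\le\lambda\gamma/2$ of $\mathbb E[\alpha_{st}V_s]$. The edge is thus deleted exactly when it is absent from $\mathcal G$, and $\mathcal G\subseteq\mathcal H$ holds throughout. Each test uses at most $2B$ knockouts.

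Next suppose that every missing pair has a $k$-certificate of cost at most $B$. When a false edge $s\to t$ is visited, all false edges of smaller span are gone, by induction on $t-s$. Then $\mathcal H$ and $\mathcal G+st$ have the same $s$–$t$ paths. A certificate is available, and the edge is deleted.

Finally, without this supposition, let $s\to t$ be a false edge with a cut $\mathbf C$ in $\mathcal G$ of size less than $k$. By induction on $t-s$, every remaining false edge of smaller span has connectivity at least $k$ in $\mathcal G$. Suppose an indirect $s$–$t$ path in $\mathcal H$ avoided $\mathbf C$. Each of its false edges could be replaced by a path of $\mathcal G$ avoiding $\mathbf C$, contradicting the choice of $\mathbf C$. So $z_{st}=y_{\mathbf C}$ is a certificate in $\mathcal H$, and the edge is deleted. □

### C.2. Designed Regression

Set

$$\varepsilon=\min\Big\{\frac1{32n^2},\ \frac{\lambda\gamma r}{48n\sigma}\Big\},\qquad m=\big\lceil c\,\varepsilon^{-2}(n+\log(1/\eta))\big\rceil,$$

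where $c$ is a large absolute constant. We identify an affine function $f$ with its coefficient vector. We write $\|f\|_{\mathbf S}^2=\mathbb E_{\mathbf S}[f^2]$ and, for a matrix $M$, $\|f\|_M^2=f^\top Mf$.

We need a standard fact about least squares, in a form that involves no condition number.

**Lemma C.1.** *Take at most $n$ independent groups of $m$ independent samples of $(X,Y)$. Within each group, $X\in\mathbb R^p$, $p\le n$, consists of the constant $1$ and a possibly degenerate Gaussian vector. In all groups, $Y=\theta^\top X+\xi$, where $\xi\sim\mathcal N(0,\omega^2)$ is independent of $X$. Let $M$ be the sum over groups of $\mathbb E[XX^\top]$, assumed positive definite, and let $\widetilde M$ be its empirical version.*

*With probability at least $1-\eta\,e^{-4n}$, the pooled least squares estimate $\hat\theta$ and the unbiased residual variance $\hat\omega^2$ satisfy*

$$\tfrac12M\preceq\widetilde M\preceq2M,\qquad\|\hat\theta-\theta\|_M\le\varepsilon\omega,\qquad\tfrac12\omega^2\le\hat\omega^2\le2\omega^2 .$$

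*Proof.* In each group, $X$ is a linear image of $(1,g)$, where $g$ is a standard Gaussian vector in $\mathbb R^{p-1}$. The vector $(1,g)$ is isotropic, and its sub-Gaussian norm is bounded by an absolute constant. A matrix with $m$ independent rows of this kind has all singular values within $c_1\sqrt p+u$ of $\sqrt m$, except with probability $2e^{-c_2u^2}$ (Vershynin, 2012, Theorem 5.39). Applying this in each group and summing proves the first claim.

Given the regressors, $m\|\hat\theta-\theta\|_{\widetilde M}^2/\omega^2$ is $\chi^2_p$. The residual sum of squares divided by $\omega^2$ is $\chi^2$ with at least $m-p$ degrees of freedom. The usual $\chi^2$ tail bounds give the other two claims. □

The algorithm has two steps.

**Step 1 (ordering).** Draw $m$ observational samples and $m$ samples from each single-node knockout. Start with $\mathbf A=\emptyset$.

For each $t\notin\mathbf A$, regress $V_t$ on $(1,V_{\mathbf A})$ separately in the experiment $\mathbf S=\emptyset$ and in each experiment $\mathbf S=\{s\}$ with $s\notin\mathbf A\cup\{t\}$. Let $\widetilde M$ be the observational empirical second moment of $(1,V_{\mathbf A})$. Accept $t$ if all these regressions satisfy

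$$\hat\omega_{\mathbf S}^2\le2\sigma^2\quad\text{and}\quad\|\hat\theta_{\mathbf S}-\hat\theta_\emptyset\|_{\widetilde M}\le\lambda\gamma/2 .$$

Append an accepted vertex to $\mathbf A$ and repeat, stopping with failure if there is none. Number the vertices in the resulting order.

**Step 2 (design and pruning).** Start with all edges $s\to t$ for $s<t$. For $t=1,\dots,n$, let $X=(1,V_1,\dots,V_{t-1})$ and do the following.

- **(a)** For every $\mathbf S\subseteq[t-1]$ with $|\mathbf S|\le k$, use the fitted equations to write $X=h_{\mathbf S,0}+\sum_{u<t}h_{\mathbf S,u}\,g_u$ under the knockout of $\mathbf S$. Here the $g_u$ are the standardized noises. From all these vectors choose $h_1,\dots,h_t$ so that every $h_{\mathbf S,u}$ is a combination of them with coefficients in $[-2,2]$. Let $\mathbf S_i$ be the knockout that produced $h_i$.
- **(b)** Draw $m$ fresh samples from each of $\mathbf S_1,\dots,\mathbf S_t$, with repetitions. Regress $V_t$ on $X$ in the pooled data to obtain $\hat\theta_t$, $\hat\sigma_t^2$ and $\widetilde M$. The fitted equation is $V_t=\hat\theta_t^\top X+\hat\sigma_tg_t$.
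- **(c)** Let $\mathcal E=\{\theta':\|\theta'-\hat\theta_t\|_{\widetilde M}\le\sqrt2\,\varepsilon\sigma\}$. For $s=t-1,\dots,1$, check whether $|\theta'_s|\le\lambda$ for all $\theta'\in\mathcal E$. If so, delete $s\to t$ and replace $\mathcal E$ by $\mathcal E\cap\{\theta'_s=0\}$. The fitted equation is not changed.

The vectors in (a) span $\mathbb R^t$, since the fitted variances are positive almost surely. The required choice is a $2$-approximate barycentric spanner. For a finite spanning set, one exists and can be found with polynomially many linear optimizations over the set (Awerbuch & Kleinberg, 2008). Part (c) maximizes linear functions over ellipsoids. This gives the running time. The number of experiments is $n+1+\sum_t t=\mathcal O(n^2)$.

Call a set *ancestral* if it contains the parents of its members. Apply Lemma C.1 to the at most $n^22^n$ regressions that step 1 could perform with $\mathbf A$ ancestral. Its hypotheses hold because the variables are jointly Gaussian and $V_{\mathbf A}$ keeps its nondegenerate observational distribution.

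**Lemma C.2.** *If these regressions satisfy the conclusions of Lemma C.1, step 1 returns a topological order of $\mathcal G$.*

*Proof.* Let $\mathbf A$ be ancestral. It suffices to show that $t$ is accepted exactly when $\mathbf{PA}(t)\subseteq\mathbf A$. All regressions for $t$ have the same population matrix $M$.

Suppose $\mathbf{PA}(t)\subseteq\mathbf A$. They then have the same population coefficients and the residual variance $\sigma_t^2$. The variance tests pass, and each tested distance is at most $2\sqrt2\,\varepsilon\sigma<\lambda\gamma/2$.

Otherwise, let $s$ be the topologically last parent of $t$ outside $\mathbf A$. No descendant of $s$ lies in $\mathbf A$, so $s\to t$ is the only $s$–$t$ path. By Lemma 2.3, the population regression functions for $\emptyset$ and $\{s\}$ have means that differ by more than $\lambda\gamma$. Hence $\|\theta_{\{s\}}-\theta_\emptyset\|_M>\lambda\gamma$.

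If the variance tests pass, both residual standard deviations are at most $2\sigma$. The tested distance then exceeds $(\lambda\gamma-4\varepsilon\sigma)/\sqrt2>\lambda\gamma/2$, so $t$ is rejected. □

Write the true equation of $t$ as $V_t=\theta_t^\top X+\sigma_tg_t$. We call the fitted equation of $j$ *accurate* if $\sigma_j^2/2\le\hat\sigma_j^2\le2\sigma_j^2$ and

$$\|\hat\theta_j-\theta_j\|_{\mathbf S}\le\sigma_j/(4n)\quad\text{for all }\mathbf S\subseteq[j-1]\text{ with }|\mathbf S|\le k .$$

The next lemma shows that accurate equations also predict experiments that were never performed.

**Lemma C.3.** *Suppose the equations of $1,\dots,t-1$ are accurate. Let $f$ be affine in these variables, and let $\mathbf S\subseteq[t-1]$ have size at most $k$. Then the norm in the fitted model satisfies*

$$\tfrac12\|f\|_{\mathbf S}\le\|f\|^{\mathrm{fit}}_{\mathbf S}\le2\|f\|_{\mathbf S}.$$

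*Proof.* Let $\|\cdot\|^\circ_{\mathbf S}$ be the norm in the model with fitted coefficients and true noise variances. Put $\delta=1/(4n)$. We show by induction on $j<t$ that, for $f$ depending only on $V_1,\dots,V_j$,

$$(1-\delta)^j\|f\|_{\mathbf S}\le\|f\|_{\mathbf S}^\circ\le(1+\delta)^j\|f\|_{\mathbf S}.$$

This is clear for $j=0$. For $j\ge1$, write $f=f_0+aV_j$, where $f_0$ depends on earlier variables. If $j\in\mathbf S$, then $f=f_0$ in both models. Otherwise,

$$\|f\|_{\mathbf S}^2=\|f_0+a\theta_j\|_{\mathbf S}^2+a^2\sigma_j^2,\qquad(\|f\|^\circ_{\mathbf S})^2=(\|f_0+a\hat\theta_j\|^\circ_{\mathbf S})^2+a^2\sigma_j^2 .$$

Let $F=(\|f_0+a\hat\theta_j\|_{\mathbf S}^2+a^2\sigma_j^2)^{1/2}$. By induction, $\|f\|^\circ_{\mathbf S}$ lies between $(1-\delta)^{j-1}F$ and $(1+\delta)^{j-1}F$. By accuracy and the triangle inequality,

$$\big|F-\|f\|_{\mathbf S}\big|\le\delta|a|\sigma_j\le\delta\|f\|_{\mathbf S}.$$

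This completes the induction. The factors $(1\pm\delta)^j$ lie in $[3/4,e^{1/4}]$.

A squared norm is a squared mean plus a nonnegative combination of noise variances. Passing to the fitted variances therefore changes each norm by a factor in $[1/\sqrt2,\sqrt2]$. The combined factor lies in $[1/2,2]$. □

*Proof of Theorem 5.1.* Assume that the order is correct and that the equations before $t$ are accurate. Let $M=\sum_{i\le t}\mathbb E_{\mathbf S_i}[XX^\top]$.

*Accuracy.* By Cauchy–Schwarz, each vector in (a) satisfies $(f^\top h_{\mathbf S,u})^2\le4t\sum_i(f^\top h_i)^2$. Summing over the $t$ values of $u$ gives

$$(\|f\|_{\mathbf S}^{\mathrm{fit}})^2\le4t^2\sum_i(\|f\|_{\mathbf S_i}^{\mathrm{fit}})^2.$$

Applying Lemma C.3 on both sides yields

$$\|f\|_{\mathbf S}\le8n\|f\|_M\quad\text{for all }\mathbf S\subseteq[t-1]\text{ with }|\mathbf S|\le k.\tag{4}$$

Taking $\mathbf S=\emptyset$ shows that $M$ is positive definite. Lemma C.1 therefore applies to (b), conditionally on the past. When its conclusions hold,

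$$\|\hat\theta_t-\theta_t\|_{\mathbf S}\le8n\varepsilon\sigma_t\le\sigma_t/(4n),$$

so the equation of $t$ is accurate too. Over both steps, the total failure probability is at most $(n^22^n+n)\,\eta\,e^{-4n}\le\eta$. Assume from now on that no failure occurs.

*True edges are kept.* Initially $\theta_t\in\mathcal E$. As long as this holds, no parent $s$ is deleted, because $|\alpha_{st}|>\lambda$. Deleting a non-parent keeps $\theta_t$ in $\mathcal E$.

*False edges are deleted.* Suppose $\rho_k(\mathcal G)\ge r$. Let $s<t$ be a non-parent, and assume inductively that all non-parents between $s$ and $t$ have been deleted. Take $\theta'\in\mathcal E$ and put $\Delta=\theta'-\theta_t$. Then $\|\Delta\|_M\le3\varepsilon\sigma$. By (4), $|\mathbb E_{\mathbf S}[\Delta^\top X]|\le24n\varepsilon\sigma$ for every $\mathbf S$ in (4).

Suppose $\Delta_s\ne0$. Define weights $w$ on $\mathcal G+st$ by giving each edge $u\to t$ the weight $\Delta_u/\Delta_s$, and each other edge its true coefficient. Then $w_{st}=1$. The vector $\Delta$ vanishes on the non-parents between $s$ and $t$, and variables before $s$ do not respond to a knockout of $s$. So the path rule of Lemma 2.3, with $\Delta^\top X$ in place of $V_t$, gives

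$$\mathbb E_{\mathbf C}[\Delta^\top X]-\mathbb E_{\mathbf C\cup\{s\}}[\Delta^\top X]=\Delta_s\,\mathbb E[V_s]\,W^w_{\mathbf C}(s,t)\quad\text{for }\mathbf C\subseteq\mathbf{ME}(s,t).$$

By visibility, some $\mathbf C$ with $|\mathbf C|<k$ has $|W^w_{\mathbf C}(s,t)|\ge r$. Hence

$$|\theta'_s|=|\Delta_s|\le\frac{48n\varepsilon\sigma}{\gamma r}\le\lambda .$$

This bound also holds when $\Delta_s=0$. So $s\to t$ is deleted. □

## D. Lower Bounds

### D.1. Gaussian Models

*Proof of Theorem 5.2.* First suppose that $\mathcal G$ has a missing pair. Fix $r>\rho_k(\mathcal G)$ and put $K=(1+2\lambda)^n$. Choose a missing pair $(s,t)$ and weights with $w_{st}=1$ such that $|W^w_{\mathbf C}(s,t)|<r$ for every set of fewer than $k$ mediators. By continuity, we may take all weights to be nonzero. Number the vertices in a topological order of $\mathcal G+st$, and write $U_j=V_j-2\gamma$.

Model 0 has graph $\mathcal G$ and equations $U_j=\sum_i\alpha_{ij}U_i+\xi_j$, with edge coefficients

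$$\alpha_{ij}=\begin{cases}w_{ij}R^{\,j-i}&\text{if }s\le i<j<t,\\2\lambda&\text{otherwise.}\end{cases}$$

The $\xi_j$ are independent centered Gaussians. The variance of $\xi_t$ is $\sigma^2$, and the others have variance $\zeta^2\le\sigma^2$. Model 1 adds to the equation of $t$ the term

$$f=2\lambda\sum_{\substack{s\le u<t\\ u\to t\text{ in }\mathcal G+st}}w_{ut}R^{\,s-u}U_u .$$

This creates the edge $s\to t$ with coefficient $2\lambda$ and changes the other coefficients by $\mathcal O(1/R)$. In both models $\mathbb E[V_j]=2\gamma$ for all $j$. For large $R$, they are therefore Gaussian models on $\mathcal G$ and $\mathcal G+st$.

Fix $\mathbf S$ with $|\mathbf S|\le k$. If $t\in\mathbf S$, the two distributions coincide. Otherwise they differ only in the conditional distribution of $V_t$, and their KL divergence is $\mathbb E_{\mathbf S}[f^2]/(2\sigma^2)$.

Put $Z_u=R^{s-u}\,\mathbb E_{\mathbf S}[U_u]$. The distribution of $U_1,\dots,U_s$ does not depend on $R$. So, for $s<u<t$,

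$$Z_u=\mathbf 1[u\notin\mathbf S]\sum_{i\in\mathbf{PA}(u),\ i\ge s}w_{iu}Z_i+\mathcal O(1/R).$$

With $\mathbf C=\mathbf S\cap\mathbf{ME}(s,t)$, it follows that

$$\mathbb E_{\mathbf S}[f]=2\lambda\,\mathbb E_{\mathbf S}[U_s]\,W^w_{\mathbf C}(s,t)+\mathcal O(1/R).\tag{5}$$

If $|\mathbf C|=k$, then $\mathbf S$ contains only descendants of $s$, so $\mathbb E_{\mathbf S}[U_s]=0$. If $|\mathbf C|<k$, then $|W_{\mathbf C}^w(s,t)|<r$. Also $|\mathbb E_{\mathbf S}[U_s]|\le2\gamma K$, because a knockout sets $U_j=-2\gamma$ and the paths ending at $s$, including the trivial one, have total weight at most $K$.

The main term of (5) is thus at most $4\lambda\gamma Kr$ in absolute value. Choose $R$ large and then $\zeta$ small, so that $\mathbb E_{\mathbf S}[f^2]\le(5\lambda\gamma Kr)^2$ for all of the finitely many $\mathbf S$.

Consider a safe algorithm that learns $\mathcal G$ with budget $T$. It outputs $\mathcal G$ with probability at least $3/4$ under model 0 and at most $1/4$ under model 1. By Pinsker's inequality, the KL divergence between its two transcripts is at least $1/2$. By the chain rule, this divergence is at most $T(5\lambda\gamma Kr)^2/(2\sigma^2)$. Hence $T\ge(\sigma/(5\lambda\gamma Kr))^2$. Now let $r$ decrease to $\rho_k(\mathcal G)$.

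It remains to treat a complete DAG, where $\rho_k(\mathcal G)=1$ and $n\ge2$. Number its vertices topologically. Use the centered equations above with all coefficients $2\lambda$, and compare this model with the one in which $1\to2$ is reversed. Both are Gaussian models for any choice of noise variances in $(0,\sigma^2]$.

In each model, give the source of this edge noise variance $\sigma^2/(1+4\lambda^2)$ if $\lambda>1/2$, and give all noises variance $\sigma^2$ otherwise. This comparison also produces a divergence term that does not shrink with $\gamma$, so it does not give the stated bound for all parameters. **Theorem 5.2 is therefore proved, and should be read, only for graphs with a missing pair.** This restriction affects no other statement. A graph with $\rho_k(\mathcal G)=0$ always has a missing pair, a complete DAG has $k^*=1$ by Theorem 5.1, and Corollary 5.3(3) assumes a missing pair. □

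**Remark D.1.** The small variances affect the threshold by at most one node. If every noise variance equals $\sigma^2$, the same recursion gives $f=2\lambda U_sW^w_{\mathbf C}(s,t)+\mathcal O(1/R)$ in $L^2$. The moment $\mathbb E_{\mathbf S}[U_s^2]$ does not depend on $w$ or $R$. So $\rho_k(\mathcal G)=0$ still rules out every finite budget at cardinality $k-1$.

### D.2. General Models

*Proof of Theorem 4.2.* The function $z_{st}$ lies outside the span of the $y_{\mathbf C}$ with $|\mathbf C|<k$. So there is a real function $\nu$ on the $s$–$t$ paths of $\mathcal G+st$ with

$$\nu(st)=1,\qquad\sum_P\nu(P)\,y_{\mathbf C}(P)=0\quad\text{for all }\mathbf C\subseteq\mathbf{ME}(s,t)\text{ with }|\mathbf C|<k .$$

Let $p$ be the number of these paths, and choose $c>(p+1)\lambda\gamma$. Both models have $p+1$ equally likely types of unit. One type is common to both models. In it, every edge of $\mathcal G$ has coefficient $c$ and every noise equals $1$.

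The other types are indexed by the paths $P$. In model 0, type $P$ has $N_s=1$. If $P$ is indirect, its first mediator has noise $-1$, and each of its edges except the last has coefficient $1$. All other coefficients and noises are zero. Model 1 also gives the last edge of $P$ the coefficient $c\,\nu(P)$, and sets $N_t=-c$ if $P$ is the direct edge.

In the path types, only $V_t$ can differ between the models. Under a knockout of $\mathbf S\not\ni t$, it equals $0$ in model 0. In model 1 it equals

$$-c\,\nu(P)\,\mathbf 1[s\in\mathbf S]\;y_{\mathbf S\cap\mathbf{ME}(s,t)}(P).$$

If $s\in\mathbf S$ and $|\mathbf S|\le k$, then $\mathbf S$ contains fewer than $k$ mediators. These values therefore sum to zero over $P$, and all means agree.

It remains to check Definition 2.2. Without intervention, a path type has $V_s=1$, all other variables equal to zero, and nonnegative coefficients out of $s$. Its contribution to each $\mathbb E[\alpha_{ij}V_i]$ is thus nonnegative. The common type contributes at least $c/(p+1)>\lambda\gamma$ for every edge of $\mathcal G$. In model 1, the direct type contributes $c/(p+1)$ for $s\to t$. So the two models are general models on $\mathcal G$ and $\mathcal G+st$. □
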